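\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\id}{\mathrm{id}}
\newcommand{\F}{\mathcal{F}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of local asymptotic normality\\
for finite dimensional quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the local asymptotic normality (LAN) theorem of
Kahn and Gu\c{t}\u{a}. The theorem says that, near a faithful state with
distinct eigenvalues, $n$ copies of a $d$-dimensional state can be converted
into a classical Gaussian variable together with $d(d-1)/2$ displaced thermal
states, and back, with vanishing error in trace norm. We couple the systems to
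thermal oscillators by an exchange unitary, a device used by Yamaguchi and
Tajima for models with a known spectrum. One such unitary serves all nearby
spectra. It moves the rotation parameters into the oscillators and leaves
behind a classical sample from the eigenvalue distribution. No representation
theory is needed. The error is $O(n^{-1/2})$ on bounded sets of local
parameters, and convergence holds on larger sets than in the original theorem.
\end{abstract}

\section{Introduction}

Many questions of quantum statistics concern a large number of systems prepared
in the same unknown state. In classical statistics, such questions are reduced
to questions about a single Gaussian observation by Le Cam's theory of local
asymptotic normality \cite{LeCam}. A quantum version, in which physical
channels carry out the reduction, was obtained for qubits in \cite{GK,GJK} and
for every finite dimension by Kahn and Gu\c{t}\u{a} \cite{KG}. It has been
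extended to states of low rank \cite{LN}, and applied to estimation \cite{YCH},
compression \cite{YBCH} and cloning \cite{FW}. There are also \emph{weak} forms
of quantum LAN \cite{GJ,YFG}, which do not provide such channels.

The proof in \cite{KG} splits the $n$-fold tensor product into irreducible
representations of $SU(d)$. It shows by counting Young tableaux that a certain
basis of each typical representation is nearly orthogonal. It then compares
thermal states, coherent states and group multiplication in these
representations with their Fock space counterparts, and proves a limit theorem
for the random Young diagram. The purpose of this paper is to prove the same
theorem without any of these steps.

The idea is already visible for qubits. Let $B$ be the collective spin flip,
normalised so that $[B,B^*]$ has expectation one, and let $a$ be the
annihilation operator of an auxiliary oscillator. If $B$ were exactly an
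annihilation operator, then $Ba^*-B^*a$ would generate a beam splitter, which
exchanges the displacements of the two modes in time $\pi/2$. A small rotation
of the qubits acts on $B$ almost as a displacement, so it should end up in the
oscillator. The qubits are then left in a \emph{diagonal} state, and can be
measured one by one without loss of information.

In dimension $d$, write $\rho^{(u,\zeta),n}$ for the joint state with local
eigenvalue parameter $u$ and local rotation parameter $\zeta$, and $\Phi^\zeta$
for the thermal state displaced by $\zeta$. We construct a unitary $J_n$,
independent of both parameters, such that
\begin{equation}\label{eq.idea}
J_n\bigl(\rho^{(u,\zeta),n}\otimes\Phi^{0}\bigr)J_n^*
\;\approx\;\rho^{(u,0),n}\otimes\Phi^{\zeta}.
\end{equation}
As $J_n$ can be undone, this one relation gives both directions of the theorem.
The argument has three ingredients.
\begin{itemize}
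\item For \emph{every} spectrum $p_1>\dots>p_d>0$, the coupling exactly
preserves the product of the diagonal state of the systems and the thermal
state with Boltzmann factors $p_k/p_j$.
\item The error in \eqref{eq.idea} can therefore be evaluated in a fixed
product state. There it is controlled by the second moment of a sum of $n$
independent terms.
\item The leftover state $\rho^{(u,0),n}$ is a classical multinomial sample,
to which Stirling's formula applies.
\end{itemize}

The closest earlier work is that of Yamaguchi and Tajima
\cite[Appendices I and J]{YT}. They use an exchange unitary to prove strong LAN
for the unitary orbit of a fixed state, of arbitrary rank and degeneracy. The
credit for that device belongs to them, and we claim no priority for the case
$u=0$ of \eqref{eq.idea}. On an orbit the spectrum is known and the limit has
no classical part. What we add is that the same unitary works when the spectrum
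is unknown, and that the state it leaves behind supplies the classical part.
This gives the full theorem of \cite{KG}, with no Young diagrams even for the
eigenvalues. The coupling itself is a multilevel Tavis--Cummings interaction
\cite{TC}, and an atom--field coupling was already proposed in \cite{GJK} to
implement LAN for qubits. The classical step, smoothing and rounding the
multinomial counts, follows Carter \cite{Carter} and Ouimet \cite{Ouimet}; the
same smoothing is applied to Young diagrams in \cite{KG}. We prove all the
estimates that we need, and use no result from these papers.

Section~\ref{sec.exp} fixes the statistical language, and
Section~\ref{sec.lan} describes the two models and states the theorem. The
channels are constructed in Section~\ref{sec.channels}. In
Section~\ref{sec.steps} the theorem is deduced from three lemmas, whose proofs
occupy Section~\ref{sec.proofs}.

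\section{Classical and quantum experiments}\label{sec.exp}

\subsection{Channels and the Le Cam distance}

A \emph{statistical experiment} is a family of states indexed by a parameter.
Our states are density operators, probability densities, or, in the mixed case,
elements of the space $L^1(\mathbb{R}^{d-1})\otimes\mathcal{T}_1(\F)$ of
integrable functions whose values are trace-class operators on a Hilbert space
$\F$. In each case $\|\cdot\|_1$ denotes the natural norm. A \emph{channel} is
a completely positive trace preserving map between such spaces. It does not
increase the distance between two states, and this distance is at most $2$.

For $\mathcal{Q}=\{\rho^\theta:\theta\in\Theta\}$ and
$\mathcal{R}=\{\Phi^\theta:\theta\in\Theta\}$, the \emph{Le Cam distance} is
\[
\Delta(\mathcal{Q},\mathcal{R})=\inf_{T,S}\,\sup_{\theta\in\Theta}\,
\max\bigl\{\|T(\rho^\theta)-\Phi^\theta\|_1,\;
\|S(\Phi^\theta)-\rho^\theta\|_1\bigr\},
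\]
where $T$ and $S$ range over channels.

\subsection{The multinomial model}

Fix $d\geq2$ and a probability vector $\mu$ with $\mu_1>\dots>\mu_d>0$. Put
$\mu_{d+1}=0$ and
\[
\delta=\min_{1\leq i\leq d}(\mu_i-\mu_{i+1})\in(0,1).
\]
Unless stated otherwise, $C$ and the constants implied by $O(\cdot)$ depend on
$d$ alone.

A vector $u\in\mathbb{R}^{d-1}$ is always completed by
$u_d=-\sum_{i<d}u_i$, and we write $|u|=\sum_{i=1}^d|u_i|$. The local
multinomial model consists of $n$ independent draws from
\begin{equation}\label{eq.p}
p=\mu+u/\sqrt n .
\end{equation}
We only consider those $u$ for which $p$ is a probability vector. The limit of
this model is the Gaussian shift $\mathcal{N}(u,V)$ on $\mathbb{R}^{d-1}$, with
$V_{ij}=\mu_i1_{i=j}-\mu_i\mu_j$. Since $\det V=\mu_1\cdots\mu_d$ and
$(V^{-1})_{ij}=1_{i=j}/\mu_i+1/\mu_d$, its density is
\begin{equation}\label{eq.g}
g(x)=\frac{e^{-\chi^2/2}}{\sqrt{(2\pi)^{d-1}\mu_1\cdots\mu_d}},
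\qquad \chi=\Bigl(\sum_{i=1}^d\frac{v_i^2}{\mu_i}\Bigr)^{1/2},
\qquad v=x-u .
\end{equation}

\section{Local asymptotic normality for quantum systems}\label{sec.lan}

\subsection{The model of $n$ identical systems}

The index $\alpha=(j,k)$ runs over the pairs $1\leq j<k\leq d$. For
$\zeta=(\zeta_\alpha)\in\mathbb{C}^{d(d-1)/2}$ let
$|\zeta|=\sum_\alpha|\zeta_\alpha|$. With $E_{jk}$ the matrix units, set
\[
b_\alpha=\frac{E_{jk}}{\sqrt{\mu_j-\mu_k}},\qquad
X(\zeta)=\sum_\alpha(\zeta_\alpha b_\alpha^*-\bar\zeta_\alpha b_\alpha),
\qquad U(\zeta)=e^{X(\zeta)} .
\]
This is the unitary $U(\zeta)$ of \cite{KG}. The states near $\Diag(\mu)$ are
parametrised by $\theta=(u,\zeta)$ as
$\rho_\theta=U(\zeta)\Diag(\mu+u)U(\zeta)^*$, and the joint state of the $n$
systems is
\[
\rho^{\theta,n}=\rho_{\theta/\sqrt n}^{\otimes n}
=U_n(\zeta)\,\sigma^{\otimes n}\,U_n(\zeta)^*,\qquad
\sigma=\Diag(p),\quad U_n(\zeta)=U(\zeta/\sqrt n)^{\otimes n}.
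\]
For a $d\times d$ matrix $y$, let $y^{(r)}$ be its copy acting on the $r$-th
system and let $F_n(y)=n^{-1/2}\sum_{r=1}^ny^{(r)}$. In terms of the collective
operators $B_\alpha=F_n(b_\alpha)$,
\begin{equation}\label{eq.Un}
U_n(\zeta)=e^{X_n(\zeta)},\qquad
X_n(\zeta)=\sum_\alpha(\zeta_\alpha B_\alpha^*-\bar\zeta_\alpha B_\alpha).
\end{equation}

\subsection{The oscillators and the Gaussian limit}

Let $\F=\bigotimes_\alpha L^2(\mathbb{R})$ carry one oscillator for each
$\alpha$, with annihilation operator $a_\alpha$ and number basis $|m\rangle$,
$m\geq0$. The Weyl operators are
\[
W(\zeta)=e^{Y(\zeta)},\qquad
Y(\zeta)=\sum_\alpha(\zeta_\alpha a_\alpha^*-\bar\zeta_\alpha a_\alpha).
\]
The space of Schwartz functions contains the number basis and is invariant
under $a_\alpha$, $a_\alpha^*$ and $W(\zeta)$. On this space
\begin{equation}\label{eq.weyl}
W(\zeta)^*a_\alpha W(\zeta)=a_\alpha+\zeta_\alpha,\qquad
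\frac{d}{ds}W(s\zeta)=W(s\zeta)Y(\zeta).
\end{equation}
To a spectrum $p_1>\dots>p_d>0$ we associate the thermal state
\[
\Phi_p=\bigotimes_\alpha\,(1-q_\alpha)\sum_{m\geq0}q_\alpha^m\,
|m\rangle\langle m|,\qquad q_{(j,k)}=p_k/p_j .
\]
The limit model consists of the states
\[
\Phi^\theta=\mathcal{N}(u,V)\otimes\Phi^\zeta
\in L^1(\mathbb{R}^{d-1})\otimes\mathcal{T}_1(\F),\qquad
\Phi^\zeta=W(\zeta)\,\Phi_\mu\,W(\zeta)^* .
\]

\subsection{The main theorem}

For $\beta,\gamma\geq0$ let
$\Theta_{n,\beta,\gamma}=\{\theta:\|\zeta\|_\infty\leq n^\beta,\
\|u\|_\infty\leq n^\gamma\}$. Let $\mathcal{Q}_n=\{\rho^{\theta,n}\}$ and
$\mathcal{R}_n=\{\Phi^\theta\}$ be the two experiments with this parameter set.

\begin{thm}\label{main}
For every $n\geq1$ there are channels
\begin{align*}
T_n&:M\bigl((\mathbb{C}^d)^{\otimes n}\bigr)\to
L^1(\mathbb{R}^{d-1})\otimes\mathcal{T}_1(\F),\\
S_n&:L^1(\mathbb{R}^{d-1})\otimes\mathcal{T}_1(\F)\to
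M\bigl((\mathbb{C}^d)^{\otimes n}\bigr),
\end{align*}
depending only on $n$ and $\mu$, whose error
\[
\mathcal{E}_n(\theta)=\max\bigl\{\|T_n(\rho^{\theta,n})-\Phi^\theta\|_1,\;
\|S_n(\Phi^\theta)-\rho^{\theta,n}\|_1\bigr\}
\]
satisfies, for all $\theta=(u,\zeta)$,
\begin{equation}\label{eq.main}
\mathcal{E}_n(\theta)\leq C\,r_n(\theta),\qquad
r_n(\theta)=\frac{(1+|\zeta|)(1+|u|+|\zeta|)}{\delta^2\sqrt n}.
\end{equation}
In particular, if $\beta<1/4$ and $\beta+\gamma<1/2$, then
\begin{equation}\label{eq.rate}
\sup_{\theta\in\Theta_{n,\beta,\gamma}}\mathcal{E}_n(\theta)
\leq C\,n^{-\epsilon}/\delta,\qquad
\epsilon=\tfrac14-\tfrac12\bigl(\beta+\max\{\beta,\gamma\}\bigr)>0,
\end{equation}
and $\Delta(\mathcal{Q}_n,\mathcal{R}_n)\to0$.
\end{thm}

The main theorem of \cite{KG} is the bound \eqref{eq.rate}, with some
$\epsilon>0$, in the smaller range $\beta<1/9$, $\gamma<1/4$.

\begin{remark}
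We displace the oscillator $\alpha$ by $\zeta_\alpha$, as in the proof in
\cite[Section 7.3]{KG}. The definition printed in Section 4.3 of that preprint
has the opposite sign and an extra factor $1/(2\sqrt{\mu_j-\mu_k})$. The sign
is immaterial, since the parity operator reverses it. The factor has to be
dropped, because $U(\zeta)$ already contains the normalisation. Indeed, let
$u=0$, let $\zeta$ have a single non-zero entry $\zeta_\alpha$, and write
$h(|\zeta_\alpha|)=\|\Phi^\zeta-\Phi_\mu\|_1$. By Theorem~\ref{main} this is
the limit of $\|\rho^{\theta,n}-\rho^{0,n}\|_1$. If the theorem also held with
displacement $c\zeta_\alpha$, we would have $h(|c|t)=h(t)$ for all $t>0$. As
$h(t)>0$ for $t>0$ and $h(t)\to0$ as $t\to0$, iteration forces $|c|=1$.
\end{remark}

\section{Construction of the channels}\label{sec.channels}

\subsection{The exchange unitary}\label{sec.J}

We equip $(\mathbb{C}^d)^{\otimes n}\otimes\F$ with the product of the standard
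and number bases, and denote by $\mathcal{D}$ the space of finite linear
combinations of basis vectors. Consider the skew-symmetric operator
\[
K=\sum_\alpha(B_\alpha\otimes a_\alpha^*-B_\alpha^*\otimes a_\alpha).
\]
Take any probability vector $p_1>\dots>p_d>0$ and put
\[
\Omega_p=\Diag(p)^{\otimes n}\otimes\Phi_p .
\]
This state is diagonal, with strictly positive and summable eigenvalues. Its
eigenspaces are therefore finite dimensional, each is spanned by basis vectors,
and their algebraic sum is $\mathcal{D}$.

\emph{The operator $K$ leaves every eigenspace of $\Omega_p$ invariant.} To see
this, apply $E_{jk}^{(r)}\otimes a_{(j,k)}^*$ to a basis vector. If the result
is not zero, one system has passed from level $k$ to level $j$, which
multiplies the eigenvalue by $p_j/p_k$. At the same time the oscillator $(j,k)$
has gained a quantum, which multiplies it by $p_k/p_j$. The adjoint term makes
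the opposite changes.

Thus $K$ acts on $\mathcal{D}$ as a direct sum of skew-adjoint matrices. The
exponential series for $e^{tK}$ converges on $\mathcal{D}$ and extends to a
unitary group. This group does not depend on $p$, and it commutes with
\emph{every} $\Omega_p$. We define
\[
J_n=e^{\pi K/2}.
\]

\subsection{The classical randomizations}

For $x\in\mathbb{R}^{d-1}$ define $N(x)\in\mathbb{Z}^d$ by
\[
N_i(x)=\lfloor n\mu_i+\sqrt n\,x_i\rfloor\quad(i<d),\qquad
N_d(x)=n-\sum_{i<d}N_i(x).
\]
The level sets of $N$ are cubes of volume $n^{-(d-1)/2}$, one for each integer
vector with sum $n$.

The channel $\tau_n$ measures each of the $n$ systems in the standard basis,
counts how often each outcome occurs, and returns a uniform random point of the
corresponding cube. The channel $\kappa_n$ goes the other way. Given $x$, it
prepares a uniformly chosen basis vector of $(\mathbb{C}^d)^{\otimes n}$ with
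counts $N(x)$, or some fixed state if one of the counts is negative. Basis
vectors with equal counts have equal weight in $\sigma^{\otimes n}$, so
\begin{equation}\label{eq.inverse}
\kappa_n\tau_n(\sigma^{\otimes n})=\sigma^{\otimes n}.
\end{equation}

\subsection{Description of $T_n$ and $S_n$}

The channel $T_n$ adjoins thermal oscillators, performs the exchange and
measures the systems. The channel $S_n$ prepares the systems from the classical
variable, undoes the exchange and discards the oscillators:
\begin{align*}
T_n(\rho)&=(\tau_n\otimes\id)\bigl(J_n(\rho\otimes\Phi_\mu)J_n^*\bigr),\\
S_n(\Psi)&=\Tr_{\F}\bigl(J_n^*\,(\kappa_n\otimes\id)(\Psi)\,J_n\bigr).
\end{align*}
Both are compositions of channels which depend only on $n$ and $\mu$.

\section{Main steps of the proof}\label{sec.steps}

If $|u|>\delta\sqrt n/2$, then $r_n(\theta)\geq1/2$ and \eqref{eq.main} holds
with $C=4$. From now on we assume $|u|\leq\delta\sqrt n/2$. The vector $p$ of
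\eqref{eq.p}, and every point of the segment from $\mu$ to $p$, then satisfies
\begin{equation}\label{eq.gap}
p_d\geq\delta/2,\qquad p_j-p_k\geq\delta/2\quad(j<k).
\end{equation}

\subsection{The three estimates}

Let $\omega$ be a state which is diagonal in an orthonormal basis $\{e\}$, and
let $A$ be an operator defined on the basis vectors. We write
\[
\|A\|_\omega=\Bigl(\sum_e\|A\omega^{1/2}e\|^2\Bigr)^{1/2}
=\|A\omega^{1/2}\|_2 ,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. For bounded $A$ this equals
$\Tr(\omega A^*A)^{1/2}$. It obeys the triangle inequality, and
$\|A\otimes A'\|_{\omega\otimes\omega'}=\|A\|_\omega\|A'\|_{\omega'}$.

The first lemma says that, in mean square, a collective rotation shifts
$B_\alpha$ just as a Weyl operator shifts $a_\alpha$.

\begin{lem}\label{lem.shift}
The operator
$D_\alpha(\zeta)=U_n(\zeta)^*B_\alpha U_n(\zeta)-B_\alpha-\zeta_\alpha$
satisfies
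\[
\|D_\alpha(\zeta)\|_{\sigma^{\otimes n}},\
\|D_\alpha(\zeta)^*\|_{\sigma^{\otimes n}}
\leq\frac{3|\zeta|(1+|u|+|\zeta|)}{\delta^{3/2}\sqrt n}.
\]
\end{lem}

The second lemma turns this moment bound into a bound in trace norm. It is the
precise form of \eqref{eq.idea}.

\begin{lem}\label{lem.exchange}
We have
\[
\varepsilon_{\rm q}:=\bigl\|J_n(\rho^{\theta,n}\otimes\Phi_\mu)J_n^*
-\sigma^{\otimes n}\otimes\Phi^\zeta\bigr\|_1\leq C\,r_n(\theta).
\]
\end{lem}

The third lemma is classical LAN for the sample that remains after the
exchange.

\begin{lem}\label{lem.classical}
We have
\[
\varepsilon_{\rm c}:=\|\tau_n(\sigma^{\otimes n})-\mathcal{N}(u,V)\|_1
\leq\frac{C(1+|u|)}{\delta\sqrt n}.
\]
\end{lem}

\subsection{Why the two channels work}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply $\tau_n\otimes\id$ to the two states in Lemma~\ref{lem.exchange}. This
shows that $T_n(\rho^{\theta,n})$ is within $\varepsilon_{\rm q}$ of
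$\tau_n(\sigma^{\otimes n})\otimes\Phi^\zeta$, which is within
$\varepsilon_{\rm c}$ of $\Phi^\theta$.

Conversely, by \eqref{eq.inverse} the state
$(\kappa_n\otimes\id)(\Phi^\theta)$ is within $\varepsilon_{\rm c}$ of
$\sigma^{\otimes n}\otimes\Phi^\zeta$, which is within $\varepsilon_{\rm q}$ of
$J_n(\rho^{\theta,n}\otimes\Phi_\mu)J_n^*$. Undoing $J_n$ and tracing out $\F$
shows that $S_n(\Phi^\theta)$ is within
$\varepsilon_{\rm c}+\varepsilon_{\rm q}$ of $\rho^{\theta,n}$. Hence
$\mathcal{E}_n(\theta)\leq\varepsilon_{\rm q}+\varepsilon_{\rm c}
\leq Cr_n(\theta)$, which is \eqref{eq.main}.

On $\Theta_{n,\beta,\gamma}$ we have $r_n(\theta)\leq Cn^{-2\epsilon}/\delta^2$.
Since $\mathcal{E}_n\leq2$, it follows that
$\mathcal{E}_n\leq\sqrt{2\mathcal{E}_n}\leq Cn^{-\epsilon}/\delta$, which is
\eqref{eq.rate}.
\end{proof}

\section{Technical proofs}\label{sec.proofs}

\subsection{Proof of Lemma~\ref{lem.shift} on rotations as shifts}

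Write $\alpha=(j,k)$, $b=b_\alpha$ and $X=X(\zeta)$. In operator norm,
$\|b\|\leq\delta^{-1/2}$ and $\|X\|\leq|\zeta|\delta^{-1/2}$. We have
$D_\alpha(\zeta)=F_n(y)$ for the $d\times d$ matrix
\[
y=e^{-X/\sqrt n}\,b\,e^{X/\sqrt n}-b-\zeta_\alpha/\sqrt n .
\]
The first two derivatives of $s\mapsto e^{-sX}be^{sX}$ are unitary conjugates
of $[b,X]$ and $[[b,X],X]$. Taylor's formula therefore gives
\[
\|y\|\leq\frac{3|\zeta|}{\delta\sqrt n},\qquad
\Bigl\|y-\frac{[b,X]-\zeta_\alpha}{\sqrt n}\Bigr\|
\leq\frac{2|\zeta|^2}{\delta^{3/2}n}.
\]
From $[\sigma,b]=(p_j-p_k)b$ and $\Tr(bX)=\zeta_\alpha/(\mu_j-\mu_k)$ we get
\[
\Tr(\sigma[b,X])=\Tr([\sigma,b]X)
=\zeta_\alpha\,\frac{p_j-p_k}{\mu_j-\mu_k}
=\zeta_\alpha+\frac{\zeta_\alpha(u_j-u_k)}{(\mu_j-\mu_k)\sqrt n}.
\]
The leading term of the mean of $y$ thus cancels, and
\[
|\Tr(\sigma y)|\leq\frac{|\zeta||u|}{\delta n}
+\frac{2|\zeta|^2}{\delta^{3/2}n}.
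\]
Finally, since $\sigma^{\otimes n}$ is a product state,
\[
\|F_n(y)\|_{\sigma^{\otimes n}}^2
=\Tr(\sigma y^*y)+(n-1)|\Tr(\sigma y)|^2
\leq\bigl(\|y\|+\sqrt n\,|\Tr(\sigma y)|\bigr)^2 .
\]
The same inequality holds for $y^*$, with the same right side. Inserting the
bounds on $\|y\|$ and $|\Tr(\sigma y)|$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem.exchange} on the exchange}

We compare the evolution $e^{tK}$ with that of an ideal beam splitter. For
$0\leq t\leq\pi/2$ put $c=\cos t$, $s=\sin t$ and
\[
G_t=U_n(c\zeta)\otimes W(s\zeta).
\]
We abbreviate $\Omega=\Omega_p=\sigma^{\otimes n}\otimes\Phi_p$,
$X_n=X_n(\zeta)\otimes\mathbf{1}$ and $Y=\mathbf{1}\otimes Y(\zeta)$.

\medskip\noindent
\emph{An exact identity.} The following computation takes place on Schwartz
functions with values in $(\mathbb{C}^d)^{\otimes n}$. Let
$\tilde B_\alpha=U_n(c\zeta)^*B_\alpha U_n(c\zeta)$. By \eqref{eq.weyl},
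\[
G_t^*KG_t=\sum_\alpha(\tilde B_\alpha\otimes a_\alpha^*
-\tilde B_\alpha^*\otimes a_\alpha)
-s\sum_\alpha(\zeta_\alpha\tilde B_\alpha^*
-\bar\zeta_\alpha\tilde B_\alpha)\otimes\mathbf{1}.
\]
The second sum equals $X_n$, because $X_n(\zeta)$ commutes with
$U_n(c\zeta)=e^{cX_n(\zeta)}$. In the first sum we substitute
$\tilde B_\alpha=B_\alpha+c\zeta_\alpha+D_\alpha(c\zeta)$. The result is
\[
G_t^*KG_t=K+cY-sX_n+R_t,\qquad
R_t=\sum_\alpha\bigl(D_\alpha(c\zeta)\otimes a_\alpha^*
-D_\alpha(c\zeta)^*\otimes a_\alpha\bigr).
\]
On the other hand, $\dot G_t=G_t(cY-sX_n)$ by \eqref{eq.Un} and
\eqref{eq.weyl}. Therefore
\begin{equation}\label{eq.identity}
KG_t-G_tK-\dot G_t=G_tR_t .
\end{equation}

\medskip\noindent
\emph{Integration.} For $\varphi,\psi\in\mathcal{D}$, the vectors
$e^{tK}\varphi$ and $e^{tK}\psi$ move smoothly in a finite dimensional subspace
of $\mathcal{D}$. We may thus differentiate
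$\langle e^{tK}\varphi,G_te^{tK}\psi\rangle$ by the product rule. By
\eqref{eq.identity} and the skew-symmetry of $K$, the derivative is
$-\langle e^{tK}\varphi,G_tR_te^{tK}\psi\rangle$. As $\mathcal{D}$ is dense,
\[
(G_0-J_n^*G_{\pi/2}J_n)\psi=\int_0^{\pi/2}e^{-tK}G_tR_te^{tK}\psi\,dt,
\qquad\psi\in\mathcal{D},
\]
with a continuous integrand. Take $\psi=\Omega^{1/2}e$ for each basis vector
$e$. Since $e^{-tK}G_t$ is unitary, Minkowski's inequality gives
\[
\|G_0-J_n^*G_{\pi/2}J_n\|_\Omega\leq\int_0^{\pi/2}\|R_te^{tK}\|_\Omega\,dt
=\int_0^{\pi/2}\|R_t\|_\Omega\,dt .
\]
The equality holds because $e^{tK}$ only changes the orthonormal basis within
each eigenspace of $\Omega$ (Section~\ref{sec.J}).

If $\|A\|_2=\|A'\|_2=1$, then $\|AA^*-A'A'^*\|_1\leq2\|A-A'\|_2$ by the
Cauchy--Schwarz inequality. We apply this to $A=J_nG_0\Omega^{1/2}$ and
$A'=G_{\pi/2}J_n\Omega^{1/2}$. Using $J_n\Omega J_n^*=\Omega$, we obtain
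\begin{equation}\label{eq.matched}
\bigl\|J_n(\rho^{\theta,n}\otimes\Phi_p)J_n^*
-\sigma^{\otimes n}\otimes W(\zeta)\Phi_pW(\zeta)^*\bigr\|_1
\leq\pi\sup_t\|R_t\|_\Omega .
\end{equation}
By \eqref{eq.gap}, for $\alpha=(j,k)$,
\[
\|a_\alpha\|_{\Phi_p}^2\leq\|a_\alpha^*\|_{\Phi_p}^2=\frac1{1-q_\alpha}
=\frac{p_j}{p_j-p_k}\leq\frac2\delta .
\]
Together with Lemma~\ref{lem.shift}, applied to $c\zeta$, this yields
$\|R_t\|_\Omega\leq Cr_n(\theta)$.

\medskip\noindent
\emph{Change of temperature.} It remains to replace $\Phi_p$ by $\Phi_\mu$ in
both places in \eqref{eq.matched}, which costs at most
$2\|\Phi_p-\Phi_\mu\|_1$. The derivative in $q$ of the geometric law
$((1-q)q^m)_{m\geq0}$ has $\ell^1$ norm at most
\[
\sum_{m\geq0}\bigl((1-q)mq^{m-1}+q^m\bigr)=\frac2{1-q}.
\]
Along the segment $p(t)=\mu+tu/\sqrt n$, $0\leq t\leq1$, the ratio
$q=p_k(t)/p_j(t)$ satisfies $|\dot q|\leq|u|/(\sqrt n\,p_j(t))$. By
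\eqref{eq.gap} it follows that $2|\dot q|/(1-q)\leq4|u|/(\delta\sqrt n)$.
Integrating in $t$ and summing over the oscillators gives
\[
\|\Phi_p-\Phi_\mu\|_1\leq\frac{C|u|}{\delta\sqrt n}\leq Cr_n(\theta),
\]
and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem.classical} on the multinomial limit}

The density of $\tau_n(\sigma^{\otimes n})$ is
\[
f(x)=n^{(d-1)/2}\,n!\prod_{i=1}^d\frac{p_i^{N_i}}{N_i!},\qquad N=N(x),
\]
with $f(x)=0$ if some $N_i$ is negative. With $g$, $v$ and $\chi$ as in
\eqref{eq.g}, put
\[
\hat p=N/n,\qquad w=\sqrt n\,(\hat p-p),\qquad
\eta=\frac{d+|u|+\chi}{\delta\sqrt n}.
\]
For all $i\leq d$ we have $|w_i-v_i|\leq d/\sqrt n$, $|v_i|\leq\chi$ and
$\mu_i\geq\delta$. Consequently
\begin{equation}\label{eq.close}
|p_i-\mu_i|\leq\eta\mu_i,\qquad|\hat p_i-\mu_i|\leq\eta\mu_i,\qquad
|w_i^2-v_i^2|\leq2d\eta\mu_i .
\end{equation}

Suppose first that $\eta\leq1/2$. Then $N_i\geq n\delta/2>0$, so that
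$1/n\leq1/N_i\leq\eta$. Stirling's formula
$\log m!=m\log m-m+\frac12\log(2\pi m)+O(1/m)$ gives
\[
\log f(x)=-\frac{d-1}2\log(2\pi)-\frac12\sum_{i=1}^d\log\hat p_i
-n\sum_{i=1}^d\hat p_i\log\frac{\hat p_i}{p_i}+O(\eta).
\]
Expand $t\mapsto t\log(t/p_i)$ to second order at $p_i$. The linear terms
$\hat p_i-p_i$ add up to zero. Hence, for some $\xi_i$ between $p_i$ and
$\hat p_i$,
\[
n\sum_{i=1}^d\hat p_i\log\frac{\hat p_i}{p_i}
=\frac12\sum_{i=1}^d\frac{w_i^2}{\xi_i}
=\frac{\chi^2}2+O\bigl(\eta(1+\chi^2)\bigr),
\]
where the last step uses \eqref{eq.close}. Since also
$\log\hat p_i=\log\mu_i+O(\eta)$, comparison with \eqref{eq.g} shows that
$|\log(f/g)|\leq C\eta(1+\chi^2)$. From $1-e^z\leq|z|$ we conclude that
\[
(g-f)_+\leq C\eta(1+\chi^2)\,g .
\]
With $C\geq2$ this inequality also holds where $\eta>1/2$, because $f\geq0$.
As $f$ and $g$ are probability densities,
\[
\|f-g\|_1=2\int(g-f)_+\,dx
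\leq\frac C{\delta\sqrt n}\int(d+|u|+\chi)(1+\chi^2)\,g\,dx .
\]
Under $g$ the variable $\chi^2$ has the chi-squared law with $d-1$ degrees of
freedom, so the last integral is at most $C(1+|u|)$. This proves the lemma and
completes the proof of Theorem~\ref{main}. \qed

\end{document}
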